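# F-Measure Optimization on Arbitrarily Ordered Streams: The Memory Cost of Biased Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

The OFO algorithm tunes a threshold for the F-measure with two counters. Its guarantee needs i.i.d. data and posterior estimates whose bias vanishes. We determine the memory required when both assumptions are dropped. A scored and labeled data set is read $r$ times in an arbitrary fixed order, and its scores have $L_1$ calibration error at most $\delta$. The task is to return an $\epsilon$-optimal threshold together with the optimal F-score up to $\epsilon$. For fixed $r$, a fraction of positives bounded below by a small constant, and sufficiently large data sets and score grids, the optimal memory is, up to logarithmic factors,
$$\epsilon^{-1/2}+\sqrt\delta/\epsilon\ \ \text{ for } r=1,\qquad\quad \epsilon^{-2/(r(r+3))}+\delta/\epsilon\ \ \text{ for } r\ge2 .$$
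The lower bounds hold for all randomized algorithms.

## 1 Introduction

A standard way to maximize the F-measure is to estimate posterior probabilities, store the estimates, sort them, and search for the best threshold. Busa-Fekete, Szörényi, Dembczyński and Hüllermeier [3] showed that storage can be avoided. Their Online F-measure Optimizer (OFO) sets the threshold to half of its running F-score, and both quantities converge to their optimal values. They propose it in particular for one-pass learning on large data sets.

This guarantee rests on two assumptions. The first is that the data are i.i.d., and the experiments in [3] accordingly shuffle each data set. Stored data, however, are often ordered by time or by source. The second is that the $L_1$ error of the posterior estimates tends to zero. The case of a persistent bias is left open in [3].

In this paper, we ask how far threshold tuning in small memory can be pushed without these assumptions. We show that the memory needed for accuracy $\epsilon$, bias $\delta$ and a fixed number $r$ of passes is governed by
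$$S_r(\epsilon,\delta)=\begin{cases}\epsilon^{-1/2}+\sqrt\delta/\epsilon, & r=1,\\[2pt] \epsilon^{-2/(r(r+3))}+\delta/\epsilon, & r\ge2 .\end{cases}\tag{1}$$
Theorems 2 and 4 give matching upper and lower bounds, up to logarithmic factors, for large data sets with a constant fraction of positives. Three consequences stand out:

1. For calibrated scores, the exponents of $1/\epsilon$ are $\frac12,\frac15,\frac19,\frac1{14},\dots$. They decay quadratically in the number of passes, whereas the exponent for finding a median decays linearly.
2. An error $J$ times smaller than the bias costs $\Omega(J)$ bits for every fixed number of passes.
3. A single pass pays for the square root of the bias. If $\delta\ge\epsilon^{4/5}$, the second pass saves a factor of $\delta^{-1/2}$, and any fixed number of further passes saves at most logarithmic factors.

## 2 Formal Setting

A data set is a sequence of items $(p_1,y_1),\dots,(p_n,y_n)$ with labels $y_i\in\{0,1\}$ and scores $p_i\in\Gamma=\{0,1/U,\dots,1\}$, where $U=2^L$. We write $\langle\cdot\rangle$ for the average over the items and $[\![\cdot]\!]$ for the indicator function. The fraction of positives $\pi_1=\langle y\rangle$ is assumed to be at least a constant $\pi_0>0$. For $\tau\in\Gamma$, let
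$$N(\tau)=\langle[\![p\ge\tau]\!]\rangle,\qquad F(\tau)=\frac{2\langle y[\![p\ge\tau]\!]\rangle}{\pi_1+N(\tau)},\qquad F^*=\max_{\tau\in\Gamma}F(\tau).$$

The scores have *bias at most* $\delta\in[0,1]$ if
$$\sum_{z\in\Gamma}\big|\langle (y-p)[\![p=z]\!]\rangle\big|\le\delta .\tag{2}$$
They are *calibrated* if (2) holds with $\delta=0$. On the population level, the left side is at most the $L_1$ error used in [3], by Jensen's inequality.

An $r$-pass algorithm knows $n,U,\epsilon,\delta$ and reads the sequence $r$ times in the given order. It is *$\epsilon$-accurate* if, on every data set satisfying these assumptions, it returns with probability at least $2/3$ a pair $(\widehat\tau,\widehat F)$ such that
$$F(\widehat\tau)\ge F^*-\epsilon\qquad\text{and}\qquad|\widehat F-F^*|\le\epsilon .$$
Like OFO, it thus reports both a threshold and a score. We count bits of memory and do not restrict running time. Constants may depend on $r$ and $\pi_0$, and $\widetilde{\mathcal O}$ also hides a polynomial in $\log(nU)$. Throughout, $U\ge1/\epsilon$, and $\epsilon$ is sufficiently small in terms of $r$ and $\pi_0$.

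## 3 Maximizing the F-Measure with Biased Scores

We separate the information in the scores from that in the labels by defining
$$G(\tau)=\langle(p-\tau)_+\rangle,\qquad R(\tau)=\langle(y-p)[\![p\ge\tau]\!]\rangle,\qquad h(\tau)=G(\tau)+R(\tau)-\tau\pi_1 .$$
The function $G$ is convex, and (2) bounds the total variation of the *residual* $R$ by $\delta$. The function $h$ is the average update direction of OFO. Since $\langle y[\![p\ge\tau]\!]\rangle=G(\tau)+R(\tau)+\tau N(\tau)$, we have
$$\frac{F(\tau)}2=\tau+\frac{h(\tau)}{\pi_1+N(\tau)} .\tag{3}$$

Let $\tau^*$ be an optimal threshold and put $\theta^*=F^*/2$. By the definition of $F^*$,
$$\langle(y-\theta^*)[\![p\ge\tau]\!]\rangle\le\theta^*\pi_1\quad\text{for all }\tau\in\Gamma,\text{ with equality at }\tau^*.\tag{4}$$
For calibrated scores, the maximum of the left side is $G(\theta^*)$. Hence $\theta^*$ is the unique root of $G(\theta)-\theta\pi_1$, which is the characterization of [16] behind OFO. With bias, $h$ need not be monotone and $\theta^*$ need not be a good threshold. A weaker relation survives.

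**Proposition 1.** *Let $B=\big\langle|p-\theta^*|\cdot\big|[\![p\ge\tau^*]\!]-[\![p\ge\theta^*]\!]\big|\big\rangle$. Then $B\le\delta$.*

*Proof.* Let $\tau'$ be the smallest grid point with $\tau'\ge\theta^*$. Subtracting (4) at $\tau'$ from (4) at $\tau^*$ gives $0\le R(\tau^*)-R(\tau')-B\le\delta-B$. ∎

## 4 Algorithmic Solution

**Theorem 2.** *For fixed $r\ge1$ and $\pi_0>0$, there is an $\epsilon$-accurate $r$-pass algorithm that uses $\widetilde{\mathcal O}(S_r(\epsilon,\delta))$ bits.*

The proof is given in Appendix A. It has the following steps.

- In the first pass, a linear sketch approximates $R$ by a step function with $\mathcal O(1+\delta/\epsilon)$ pieces.
- By (3), an error in $N(\tau^*)$ matters only in proportion to $|\tau^*-\theta^*|$. If this distance is large, Proposition 1 shows that few items lie between the two points, and a quantile summary with relative error is accurate. This yields the one-pass algorithm.
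- A second pass evaluates $F$ exactly at the ends of the pieces. We reduce the remaining candidates to a single monotone root-finding problem.
- The root finder shrinks an interval and the number of relevant items together. With $\widetilde{\mathcal O}(k)$ bits, only a $k^{-(j-1)}$ fraction of the items is relevant in pass $j$. That pass can therefore shrink the interval by a factor of order $k^{j+1}$, and $\sum_{j\le r}(j+1)=r(r+3)/2$.

**Remark 3.** *Suppose that the labels are drawn independently with posteriors $\eta_i$ satisfying $\langle|\eta-p|\rangle\le\delta$. Sampling noise can then violate (2). Theorem 2 nevertheless remains valid if $n\ge C\epsilon^{-2}\log^3U$ for a suitable constant $C$; see the end of Appendix A.*

## 5 Optimality

**Theorem 4.** *Fix $r\ge1$ and $\pi_0\le1/32$, and let $n\ge\epsilon^{-3}$. Every $\epsilon$-accurate randomized $r$-pass algorithm uses $\Omega(S_r(\epsilon,\delta))$ bits, even if it only has to report $\widehat F$.*

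The theorem follows from three constructions, which are given in Appendix B.

- For $\Omega(\epsilon^{-2/(r(r+3))})$, we encode a tree of pointers in calibrated data. Spreading two scores apart raises $G$ between them and nowhere else. Each node uses this to steer the root of $h$ towards one of its children.
- For $\Omega(\sqrt\delta/\epsilon)$ in one pass, a few biased items arrive last. They favor a threshold at distance of order $\sqrt\delta$ from $\theta^*$, so that $F^*$ reveals a rank in the earlier data.
- For $\Omega(\delta/\epsilon)$, two parts of the stream each hide small peaks of $F$. The value $F^*$ reveals whether two peaks coincide.

## 6 Discussion

*Online F-measure optimization:* Work following [3] established convergence rates for threshold learning [11], for smooth concave metrics [9], and for linear-fractional metrics [10]. These results assume i.i.d. data, and their guarantees depend on the error of the posterior estimates. We allow any order and ask for an accuracy that may be much finer than that error.

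*One-pass streaming:* The closest results concern the two extremes of (1) at $r=1$. Andoni et al. [1] showed that evaluating a one-dimensional hinge sum such as $G$ to within $\epsilon$ takes about $\epsilon^{-1/2}$ words. Our first-pass summary of $G$ is essentially theirs and is a variant of the q-digest [14]. Ta and Vu [15] give nearly tight one-pass bounds, of order $1/\epsilon$, for decision-tree splits with unrestricted labels. To our knowledge, the dependence on $\delta$ and the multi-pass exponents are new.

*Multi-pass streaming:* For selection [12] and low-dimensional linear programming [2], the exponent of the memory bound is of order $1/r$. Narrowing a bracket from pass to pass goes back to [12]. Tree pointer jumping and round elimination are standard tools [13, 7, 4], and Lemma 7 is a version of the known bound, proved here in the form we need. Our contribution on that side is the embedding into the F-measure with the optimal exponent.

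## 7 Conclusion and Future Work

We determined, up to logarithmic factors, the memory needed to tune a threshold and report the optimal F-score on arbitrarily ordered data, for every bias and every fixed number of passes.

Three questions remain. Our lower bounds use the order of the data and do not apply to shuffled streams. They also use the reported score, so finding a threshold alone may be cheaper. Finally, we have not optimized the dependence on $\pi_0$.

# Supplementary material

## A Proof of Theorem 2

Replacing $\delta$ by $\max(\delta,\epsilon)$ changes (1) by at most a constant factor, so we assume $\delta\ge\epsilon$. We produce a pair with
$$F^*-\mathcal O(\epsilon)\le\widehat F\le F(\widehat\tau).\tag{5}$$
Rescaling $\epsilon$ then gives the theorem. If this requires a finer grid, we refine it and round the final threshold up. Every stored number has $\mathcal O(\log(nU))$ bits.

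### A.1 The residual

**Lemma 5.** *In one pass, with $\widetilde{\mathcal O}(\delta/\epsilon)$ bits and with probability at least $9/10$, one can partition $\Gamma$ into $\mathcal O(\delta/\epsilon)$ intervals, called pieces, and find a function $\widehat R$ that is constant on each piece and satisfies $|\widehat R-R|\le\epsilon$.*

*Proof.* We use the median version of the sketch of [6]. At each dyadic level, consider the vector of the sums $\langle(y-p)[\![p\in I]\!]\rangle$ over the blocks $I$ of that level. Its $\ell_1$ norm is at most $\delta$.

Hash the blocks into $m$ counters with a pairwise independent function. By Markov's inequality, a block's counter is within $8\delta/m$ of its sum with probability at least $7/8$. Taking medians of $\mathcal O(L)$ repetitions makes this hold for all blocks of all levels with probability at least $9/10$. Each $R(\tau)$ is a sum over $\mathcal O(L)$ blocks, so $m=\mathcal O(L\delta/\epsilon)$ gives an estimate $\widetilde R$ with $|\widetilde R-R|\le\epsilon/4$.

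Scan $\Gamma$ and open a new piece whenever $\widetilde R$ differs by more than $3\epsilon/4$ from its value at the start of the current piece. Let $\widehat R$ be that starting value. Then $|\widehat R-R|\le\epsilon$. Between consecutive starting points, $R$ changes by more than $\epsilon/4$, so there are at most $1+4\delta/\epsilon$ pieces. The algorithm aborts if it finds more. ∎

We condition on the success of this lemma from now on.

### A.2 Root finding

**Lemma 6.** *Let $k\ge2$ be a power of two and $\lambda\in(0,1]$ a constant. Suppose that a function $Q$ becomes available at the end of the first pass, and that $\Psi=G+Q$ satisfies $\Psi(0)\ge0>\Psi(1)$ and*
$$\Psi(a)-\Psi(b)\ge\lambda(b-a)\qquad\text{for all }a<b\text{ in }\Gamma .$$
*Let $\theta^\circ$ be the largest grid point with $\Psi(\theta^\circ)\ge0$. With $r$ passes and $\widetilde{\mathcal O}(k)$ additional bits, one can find a grid point $\widehat\theta\le\theta^\circ$ with $\theta^\circ-\widehat\theta=\mathcal O(k^{-r(r+3)/2}+1/U)$.*

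*Proof.* We maintain a shrinking bracket of grid points $l\le\theta^\circ<u$, initially $l=0$ and $u=1$. An item is *active* if $l<p<u$ at the moment it is read. Other items join a low group if $p\le l$ and a high group if $p\ge u$. In pass $j$, put
$$c_j=\max\{1/U,\;k^{-j(j+1)/2}\},\qquad\kappa_j=\lfloor nk^{-j}/L\rfloor .$$

*The summary.* At the start of pass $j$, cover $[l,u]$ by dyadic intervals of length $c_j$ and declare their endpoints to be *pivots*. Their interiors are the roots of binary trees whose *nodes* are open dyadic intervals, created as needed.

An active item equal to a root endpoint is stored at that pivot. Any other active item enters the root containing it and descends as follows. If the current node holds fewer than $\kappa_j$ items, the item is stored there. Otherwise the midpoint is declared a pivot, unless it already is one. The item is then stored at the midpoint if it equals it, and moves to the half containing it if not.

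For each group (node, pivot, low or high), we keep only the number of items and the sum of their scores. Nonempty nodes have at most $L$ different lengths.

*Resolving pivots.* When a pivot $z$ is declared, we start summing $(p-z)_+$ over $n$ consecutive items, beginning with the current one and continuing into the next pass. This gives $\Psi(z)$ exactly, just before the same position is read again. We then set $l\leftarrow\max(l,z)$ if $\Psi(z)\ge0$, and $u\leftarrow\min(u,z)$ otherwise. No pivot is resolved before $Q$ is available, and no resolved pivot lies in $(l,u)$.

*Few items stay active.* Consider an item that is active in pass $j+1$. It was also active in pass $j$. It was not stored at a pivot, since that pivot would now be resolved. So it was stored at a node $(a,b)$, both of whose endpoints are now resolved. This forces $a\le l\le\theta^\circ<u\le b$. At most $L$ nonempty nodes satisfy $a\le\theta^\circ<b$. Hence at most $L\kappa_j\le nk^{-j}$ items are active in pass $j+1$.

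*Narrowing the bracket.* At the end of pass $j$, let $\widehat G_j$ be obtained from $G$ by replacing each score with the mean of its group. Then $\widehat G_j\le G$ by convexity. A group lying on one side of $\theta$ contributes no error at $\theta$. For $\theta\in[l,u]$, the only other groups are the nodes containing $\theta$, whose lengths sum to at most $2c_j$. Therefore
$$0\le G(\theta)-\widehat G_j(\theta)\le e_j:=2c_jk^{-j}\qquad\text{for }\theta\in[l,u].\tag{6}$$

Let $\widehat\theta$ be the largest grid point in $[l,u)$ with $\widehat G_j+Q\ge0$, or $l$ if there is none. Then $\widehat\theta\le\theta^\circ$. If $\widehat\theta<\theta^\circ$, then $\Psi(\widehat\theta+1/U)<e_j$, while $\Psi(\theta^\circ)\ge0$. In either case,
$$\theta^\circ-\widehat\theta\le e_j/\lambda+1/U .\tag{7}$$
We use (7) to shrink the bracket to length at most $e_j/\lambda+2/U$. For $j=r$, (7) is the claimed accuracy.

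*Memory.* Since $e_j\le2kc_{j+1}$, every pass has $\mathcal O(k)$ roots. Pass $j$ has at most $nk^{-(j-1)}$ active items. If $\kappa_j\ge1$, they fill at most $2kL$ nodes. If $\kappa_j=0$, there are fewer than $kL$ of them, and each visits at most $L$ nodes. So each pass creates $\mathcal O(kL^2)$ nodes and pivots. ∎

### A.3 One pass

We use the following result of [5]. For $\gamma\le1/2$, a deterministic one-pass summary of $\widetilde{\mathcal O}(1/\gamma)$ bits estimates the number $M$ of stream elements below any query point to within $\gamma M$. It thus provides an interval of length at most $4\gamma M$ that contains $M$. By symmetry, the same is possible for the elements at or above the query point.

Split $[0,1]$ into $\mathcal O(1/\sqrt\delta)$ cells of length at most $\sqrt\delta$. We maintain:

- the sketch of Lemma 5;
- the first-pass summary of Lemma 6 with $k=\Theta(\epsilon^{-1/2})$, which by (6) gives $G$ on $[0,1]$ to within $\mathcal O(\epsilon)$;
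- a global quantile summary with $\gamma=\epsilon/(2\sqrt\delta)$;
- for each cell, its exact count and quantile summaries in both directions with $\gamma=\epsilon/(2\delta)$.

Together with $\pi_1$, this takes $\widetilde{\mathcal O}(\sqrt\delta/\epsilon)$ bits.

For each $\tau$, we obtain an interval of length $\mathcal O(\epsilon)$ containing $h(\tau)$. Let $M^-$ and $M^+$ be the fractions of all items that lie in the cell of $\tau$ and have $p<\tau$ and $p\ge\tau$, respectively. Intersecting the three available intervals for $N(\tau)$ with $[0,1]$ gives one of length
$$w(\tau)\le2\min\{\epsilon/\sqrt\delta,\ \epsilon M^-/\delta,\ \epsilon M^+/\delta\}.$$
Let $\phi(\tau)$ be the minimum of $\tau+h'/(\pi_1+N')$ over $h'$ and $N'$ in these intervals. By (3), $\phi(\tau)\le F(\tau)/2$. We return a maximizer $\widehat\tau$ of $\phi$ and $\widehat F=2\phi(\widehat\tau)$.

Put $\xi=|\tau^*-\theta^*|$. If $\xi\le2\sqrt\delta$, then $\xi w(\tau^*)\le4\epsilon$. Otherwise, consider the part of the cell of $\tau^*$ that faces $\theta^*$. All its items are counted in $B$, and they are at distance at least $\xi/2$ from $\theta^*$. Proposition 1 gives $\min(M^-,M^+)\le2\delta/\xi$, so again $\xi w(\tau^*)\le4\epsilon$. For all admissible $h',N'$ at $\tau^*$, (3) now yields
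$$\Big|\tau^*+\frac{h'}{\pi_1+N'}-\theta^*\Big|=\frac{|h'-h(\tau^*)+(\theta^*-\tau^*)(N(\tau^*)-N')|}{\pi_1+N'}=\mathcal O(\epsilon).$$
Thus $\phi(\tau^*)\ge\theta^*-\mathcal O(\epsilon)$, which proves (5).

### A.4 Two or more passes

Let $\lambda=\pi_0/2$, and let $k$ be the least power of two with $k\ge\max\{1/\lambda,\epsilon^{-2/(r(r+3))}\}$. In the first pass, run Lemma 5 and the first pass of Lemma 6, and keep both summaries. In the second pass, compute $F$ exactly at both ends of every piece, while Lemma 6 continues with the function $Q$ defined next.

Let $\overline G$ be obtained from $G$ by moving each item stored at a first-pass node to the right endpoint of that node. All other scores are recorded exactly in the first pass, so $\overline G$ is known. The nodes containing any given point hold at most $n/k$ items. Hence $E=\overline G-G$ is nonincreasing and $(1/k)$-Lipschitz. Define
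$$\Psi(\theta)=\max_{\tau\in\Gamma,\ \tau\ge\theta}\big[\overline G(\tau)+\widehat R(\tau)\big]-E(\theta)-\theta\pi_1+\epsilon .\tag{8}$$

The function $Q=\Psi-G$ is known after the first pass. The maximum in (8) is nonincreasing in $\theta$, so $\Psi$ decreases at rate at least $\pi_1-1/k\ge\lambda$. Taking $\tau=\theta$ shows that $\Psi\ge h$, and in particular $\Psi(0)\ge\pi_1$. Since $R(1)\le0$, we also have $\Psi(1)\le2\epsilon-\pi_1<0$. Lemma 6 therefore returns $\widehat\theta\ge\theta^\circ-\mathcal O(\epsilon)$ with $\Psi(\widehat\theta)\ge0$.

Let $\tau_1\ge\widehat\theta$ attain the maximum in (8) at $\widehat\theta$. As $E(\widehat\theta)\ge E(\tau_1)$, we get $G(\tau_1)+R(\tau_1)\ge\widehat\theta\pi_1-2\epsilon$. Adding $\tau_1N(\tau_1)\ge\widehat\theta N(\tau_1)$ gives
$$F(\tau_1)\ge2\widehat\theta-4\epsilon/\pi_0 .\tag{9}$$
Our candidates are $\tau_1$, valued at the right side of (9), and the ends of the pieces, valued exactly. We return the candidate with the largest value, together with that value.

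It remains to show that this value is at least $F^*-\mathcal O(\epsilon)$. Let $\tau'$ be the smallest grid point with $\tau'\ge\theta^*$, and let $\sigma$ be the point closest to $\tau'$ in the piece containing $\tau^*$. The function $\tau\mapsto\langle(p-\theta^*)[\![p\ge\tau]\!]\rangle$ is nondecreasing up to $\tau'$ and nonincreasing afterwards. It is therefore at least as large at $\sigma$ as at $\tau^*$. Moreover, $R(\sigma)\ge R(\tau^*)-2\epsilon$. By (4),
$$\langle(y-\theta^*)[\![p\ge\sigma]\!]\rangle\ge\theta^*\pi_1-2\epsilon .\tag{10}$$

If $\sigma$ is an end of its piece, it is a candidate, and (10) gives $F(\sigma)\ge F^*-4\epsilon/\pi_0$. Otherwise $\sigma=\tau'$, so $0\le\sigma-\theta^*\le\epsilon$, and (10) gives $\Psi(\sigma)\ge h(\sigma)\ge-4\epsilon$. Then $\theta^\circ\ge\theta^*-4\epsilon/\lambda-\epsilon$, and the value of $\tau_1$ is at least $F^*-\mathcal O(\epsilon)$.

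This proves (5) with $\widetilde{\mathcal O}(k+\delta/\epsilon)$ bits and completes the proof of Theorem 2. ∎

*Proof of Remark 3.* Condition (2) was used only in Lemma 5 and in the last step of Proposition 1. Both arguments apply with $\eta_i$ in place of $y_i$. Fix the hash functions. By Hoeffding's inequality and a union bound, with probability at least $9/10$ all sketch counters and all values $R(\tau)$ are within $\mathcal O(\sqrt{L/n})$ of their expectations. For large $C$, this is an arbitrarily small multiple of $\epsilon/L$. Lemma 5 thus holds after adjusting constants, with the pieces counted by the variation of $\mathbf E R$. Proposition 1 holds with $2\delta$ in place of $\delta$. ∎

## B Proof of Theorem 4

Each construction below has a fixed length $n_0\le\epsilon^{-3}$, a fraction of positives of at least $1/16$, and no positive item with score $0$. To reach length $n$, repeat every item $\lfloor n/n_0\rfloor$ times and append items $(0,0)$. This preserves $F^*$, does not increase the bias, and at most halves $\pi_1$.

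### B.1 Tree pointer jumping

Consider the $K$-ary tree of depth $d$ whose nodes at depth $j$ are the elements of $[K]^j$. Player $j<d$ holds a *layer* $f_j:[K]^j\to[K]$, and player $d$ holds $f_d:[K]^d\to\{0,1\}$. The layers define a path from the root $v_0$ by $v_{j+1}=(v_j,f_j(v_j))$.

A protocol has an $s$-bit state with a fixed initial value and runs for $d$ rounds. In each round, the players $d,d-1,\dots,0$ in turn update the state using their own layers. A referee then sees the final state and the leaf $v_d$, and guesses $f_d(v_d)$.

**Lemma 7.** *If $d=r$ and the guess is correct with probability at least $2/3$ on uniformly random layers, then $s\ge(K-1)/(13r^3)$.*

*Proof.* By averaging, we may assume that protocols are deterministic. Let $b=rs\ln2$. We prove the following claim by induction on $d\le r$. If the layers are independent and their joint law has Kullback–Leibler divergence at most $\Delta_0$ from the uniform law, then the success probability is at most
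$$\frac12+\sum_{j=0}^d\sqrt{\Delta_j/2},\qquad\text{where }\Delta_{j+1}=\frac{\Delta_j+b}K .\tag{11}$$

For $d=0$, the guess is constant and the claim follows from Pinsker's inequality.

For $d\ge1$, replace $f_0$ by a uniform pointer. By Pinsker's inequality, this changes the success probability by at most $\sqrt{\Delta_0/2}$. Let $T$ be the list of states written by players $d,\dots,1$ in the first round. It is independent of $f_0$ and has entropy at most $b$. Each event $\{T=t\}$ is a product set, so the layers remain independent given $T$.

The conditional law of $(f_1,\dots,f_d)$ has expected divergence at most $\Delta_0+b$. The $K$ subtrees of the root partition the entries of these layers, and divergence from a product law is superadditive. Hence the restriction to the subtree selected by $f_0$ has divergence at most $\Delta_1$ on average over $T$ and $f_0$.

Given $T$ and $f_0$, the remaining rounds form a protocol of depth $d-1$ for this subtree. The initial state is fixed, and player $1$ also performs the now known move of player $0$. Each player samples the rest of their layer from its conditional law, and this randomness can again be fixed by averaging. Apply the induction hypothesis and average, using that the bound is concave and increasing in the divergence. This proves (11).

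For $\Delta_0=0$ and $K\ge2$, every $\Delta_j$ is at most $b/(K-1)$. Thus $1/6\le r\sqrt{b/(2(K-1))}$, which gives the lemma. ∎

### B.2 Calibrated scores

**Lemma 8.** *Even for $\delta=0$, an $\epsilon$-accurate $r$-pass algorithm needs $\Omega(\epsilon^{-2/(r(r+3))})$ bits.*

*Proof.* For $K\ge2$, define
$$m=2rK^r,\qquad\Lambda=4m,\qquad\omega_r=2,\qquad\omega_j=64rK^{j+1}\omega_{j+1}\quad(1\le j<r).$$
Let $V$ be the least power of two with $V\ge128K\omega_1$. Then $V=\Theta(K^{r(r+1)/2})$. Choose $K$ maximal with $\Lambda V\le1/\epsilon$. Then $K=\Theta(\epsilon^{-2/(r(r+3))})$, and $V$ divides $U$.

A *unit at* $x\in\{0,\dots,V\}$ consists of $V$ items with score $x/V$, of which $x$ are positive. Our data set consists of $2m$ units and is therefore calibrated. By Section 3, $F^*=2t^*/V$, where $t^*$ is the root of
$$H(t)=\sum_{\text{units }x}\big[(x-t)_+-tx/V\big].$$
This function is decreasing and $\Lambda$-Lipschitz.

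*The tree.* Give the root the center $V/4$. If $v$ has depth $j$ and center $z_v$, give its children the centers $z_{(v,i)}=z_v+(8i-4)\omega_{j+1}$. For $j\ge1$, the *cell* of $v$ is $[z_v-4\omega_j,z_v+4\omega_j]$. The cells of its children lie in $[z_v,z_v+\omega_j]$. Cells of equal depth have disjoint interiors, and all cells lie in $[V/4,5V/16]$.

Each node $v$ of depth $j\ge1$ receives $K^{r-j}$ pairs of units at $z_v\pm d$, where each pair has its own integer $d\in[\omega_j,3\omega_j]$. These are $m$ units in total. The *lift* $\ell_v$ is the sum of $d-2\omega_j$ over the pairs of $v$. It can be any integer of absolute value at most $K^{r-j}\omega_j$. A pair contributes
$$2(z_v-t)_+-2tz_v/V+(d-|t-z_v|)_+$$
to $H(t)$. Compared with the default $d=2\omega_j$, the node $v$ therefore adds exactly $\ell_v$ to $H$ at the center of each leaf in its subtree, and nothing at the other leaf centers.

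*The first pointer.* For each $i\in[K]$, we choose $m$ further units, called ballast. Let $H_i$ be the function $H$ for this ballast and default pairs. We claim that the ballast can be chosen so that $0\le H_i(z)<1$ at $z=z_{(i)}$.

At $z$, each tree unit contributes between $-25V/256$ and $0$. A ballast unit contributes $0$ when placed at $0$, and $V-2z\ge3V/8$ when placed at $V$. Start with all ballast at $0$ and move one unit at a time towards $V$ in steps of one. Each step changes $H_i(z)$ by less than $1$. Stopping at the first nonnegative value proves the claim.

*The other pointers.* For a node $v$ with first coordinate $i$, let $q(v)=\lfloor H_i(z_v)\rfloor$. This number does not depend on the input. For $v$ of depth $1\le j<r$, set
$$\ell_v=q(v)-q\big((v,f_j(v))\big).$$
This is feasible, because $|\ell_v|\le\Lambda(8K-4)\omega_{j+1}+1\le8K\Lambda\omega_{j+1}=K^{r-j}\omega_j$. For a leaf, set $\ell_v=2$ if $f_r(v)=1$ and $\ell_v=-2$ otherwise.

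The stream lists the units of depths $r,r-1,\dots,1$, followed by the ballast for $i=f_0(v_0)$. Each block depends on a single layer, so an $r$-pass algorithm is a protocol as in Lemma 7. The length is $2mV\le1/\epsilon$, and $\pi_1\ge1/8$.

*Decoding.* The lifts telescope along the path, and $q(v_1)=0$. Hence
$$H(z_{v_r})=H_i(z_{v_r})+\sum_{j=1}^r\ell_{v_j}=H_i(z_{v_r})-q(v_r)+\ell_{v_r}.$$
This is at least $2$ if $f_r(v_r)=1$ and below $-1$ otherwise. Thus $F^*-2z_{v_r}/V$ has absolute value at least $2/(\Lambda V)\ge2\epsilon$, and its sign determines $f_r(v_r)$. The referee reads this sign from $\widehat F$. Lemma 7 gives $s=\Omega(K)$. ∎

### B.3 Biased scores, one pass

**Lemma 9.** *An $\epsilon$-accurate one-pass algorithm needs $\Omega(\sqrt\delta/\epsilon)$ bits.*

*Proof.* By Lemma 8, we may assume that $\delta/\epsilon$ exceeds a large constant. Let $\xi\in(\sqrt\delta/128,\sqrt\delta/64]$ be a power of $1/2$, and let $K$ be the largest power of two below $\xi/(48\epsilon)$. Then $K\ge1/\xi$. Put
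$$z_j=\frac14+\frac j{64K},\qquad\omega=\frac1{256K},\qquad\beta=400\xi^2\le\frac\delta{10}.$$
We describe the data by weights, with weight $1$ standing for $512K^3$ items. All item counts below are integers, and all scores lie in $\Gamma$.

Alice holds $K$ bits and writes the first part of the stream. If bit $j$ is $0$, she places calibrated items of weight $1/K$ at $z_j$. If it is $1$, she places calibrated items of weight $1/(2K)$ at each of $z_j\pm\omega$. Both choices have the same total weight and the same number of positives.

Bob holds an index $i$ and sets $\theta=z_i-\xi\in[15/64,17/64]$. He appends:

- positives of weight $\theta\beta$ at score $z_i$;
- negatives of weight $(1-\theta)\beta$ at score $z_i-\omega/2$;
- items $(1,1)$ of a weight $a$ chosen below;
- items $(0,0)$ to make the total weight $3$.

Only the first two groups are miscalibrated, so the bias is at most $\beta\le\delta$. Also $\pi_1\ge1/12$. Writing $\sum$ for the weighted sum over items, let
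$$W(\tau)=\sum(y-\theta)[\![p\ge\tau]\!]-\theta\sum y .$$
Then $F(\tau)-2\theta$ equals $2W(\tau)$ divided by a number in $(0,6]$.

*The value at $z_i$.* Among Alice's bits, only bit $i$ affects $W(z_i)$. Changing it from $0$ to $1$ lowers $W(z_i)$ by $(\xi-\omega)/(2K)\ge\xi/(4K)$.

If the bit is $0$ and $a=0$, then
$$-\theta(1+\beta)\le W(z_i)\le\frac1{32}-\frac\theta4+\frac\beta8<0 .$$
The weight $a$ adds $(1-2\theta)a$. Bob takes the least multiple $a$ of $\xi/(8K)$ that makes $W(z_i)\ge0$ in this case. This choice depends only on $i$, and $a\le1$. Consequently, $W(z_i)\ge0$ if bit $i$ is $0$, and $W(z_i)\le-\xi/(8K)$ if it is $1$.

*The other thresholds.* Thresholds in $(z_i-\omega/2,z_i]$ all select the same items. For any other threshold, the contribution of Bob's first two groups to the first sum in $W$ drops from $\theta(1-\theta)\beta\ge\beta/6$ to $0$. Alice's items in $(\theta,z_i)$ have weight at most $64\xi+2/K\le66\xi$, so her contribution rises by at most $66\xi^2<\beta/6$. The remaining items cannot raise $W$. Hence $z_i$ maximizes $W$.

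It follows that $F^*\ge2\theta$ if bit $i$ is $0$, and $F^*\le2\theta-\xi/(24K)<2\theta-2\epsilon$ otherwise. So $\widehat F$ and $i$ determine the bit. Lemma 7 with $r=1$ gives $s=\Omega(K)$. ∎

### B.4 Biased scores, any number of passes

**Lemma 10.** *An $\epsilon$-accurate $r$-pass algorithm needs $\Omega(\delta/\epsilon)$ bits.*

*Proof.* We may assume that $\delta\le1/2$ and, by Lemma 8, that $\delta\ge100\epsilon$. Let $K=\lfloor\delta/(100\epsilon)\rfloor$ and $M=\lceil1/(2\delta)\rceil\le1/\delta$. Deciding whether two subsets of $[K]$ intersect, with error probability at most $1/3$, requires $\Omega(K)$ bits of communication [8].

Number the $8K$ grid points immediately above $1/4$ in decreasing order. At each of them, each of the two players places $4M$ items, of which $M$ are positive. For every $i$ in their set, a player moves one positive label from point $2i$ to point $2i-1$. The second player also appends $8KM$ items $(1,1)$.

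The length is $72KM\le1/\epsilon$, and $\pi_1=1/3$. At each numbered point, both the score and the fraction of positives are within $\delta/2$ of $1/4$. So (2) holds.

A threshold that selects the items $(1,1)$ and the first $j$ numbered points has F-score
$$\frac12+\frac{e}{4M(4K+j)} .$$
Here $e$ is the number of sets containing $i$ if $j=2i-1$ with $i\le K$, and $e=0$ otherwise. If the sets are disjoint, then $F^*\le\frac12+\frac1{16MK}$. If they intersect, then $F^*\ge\frac12+\frac1{12MK}$. The gap is $1/(48MK)>2\epsilon$.

The players can thus decide intersection by exchanging the algorithm's memory $2r-1$ times, which gives $s=\Omega(K/r)$. ∎

Lemmas 8 and 9 prove Theorem 4 for $r=1$. Lemmas 8 and 10 prove it for $r\ge2$. ∎
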